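# A BOUNDARY EFFECT IN STOCHASTIC TRACE ESTIMATION WITH AN APPLICATION TO MATÉRN MAXIMUM LIKELIHOOD ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-free likelihood methods for Gaussian processes replace the trace in the score equations by an average over $N$ random right-hand sides. We determine how large $N$ must be when the $d\ge2$ scale parameters of a Matérn covariance, with known variance and smoothness $\nu$, are estimated from $n$ quasi-uniform, noise-free observations in a fixed bounded Lipschitz domain. The equations have a root that converges at the maximum likelihood rate if and only if $N\gtrsim n^{(2\nu-1)/d}$. When the boundary is smooth, they have a consistent root if and only if $N/n^{(2\nu-d-1)/d}\to\infty$, so that a fixed $N$ is inconsistent for $\nu\ge(d+1)/2$. The cause is a family of large singular values generated by the boundary, whose sizes we find up to constants. We also find the order of the variance of the equations under the best deflation of any given rank. Finally, we prove that a frequency-splitting estimator with $\lceil2\nu\rceil$ solves per right-hand side attains the maximum likelihood rate with $N=1$ and is asymptotically efficient whenever $N\to\infty$. Corresponding results hold with a known nugget.

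**Key words.** Hutchinson estimator, deflation, multiple right-hand sides, maximum likelihood estimation, Matérn covariance, boundary layer

**AMS subject classifications.** 65C05, 65F10, 62F12, 62M30

**1. Introduction.** The score equations of a Gaussian process with covariance matrix $K(\boldsymbol\theta)$ contain the traces of the matrices $W_\ell=K^{-1}\partial_\ell K$, where $\partial_\ell=\partial/\partial\theta_\ell$. For large data sets, these traces are commonly replaced by the Hutchinson estimator [11], an average of $N$ random quadratic forms [2, 7, 8]. Each form costs one linear solve. The approach is useful only if a moderate $N$ preserves the accuracy of maximum likelihood as the number $n$ of observations grows.

Chen [4] designed a deflated block conjugate gradient solver for these systems and used it, with $N=100$, to fit the scale parameters of a Matérn model on an irregular grid. The results contain an anomaly. As the grid is refined from $32\times32$ to $128\times128$, the reported standard deviations due to the trace estimator increase [4, Table 5.2]. This paper proves that such growth occurs in general, finds its rate, and shows how to remove it.

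The closest earlier analysis is that of Stein, Chen, and Anitescu [22]. They showed that the random vectors inflate the covariance of the score by a factor of at most $1+(\operatorname{cond}K+1)^2/(4N\operatorname{cond}K)$. This settles the question for well-conditioned matrices. For quasi-uniform sites in a fixed domain, however, $\operatorname{cond}K$ has order $n^{1+2\nu/d}$, and the bound asks for more than $n$ vectors. Wenger *et al.* [25] bound the error of a preconditioned estimator relative to $\|W_\ell\|_F$, whose size is one of the quantities determined here.

Deflation is the usual way to reduce the variance. One computes the trace of a low-rank part of the matrix exactly and samples the remainder [6, 16]. The estimators of [7, 25] have the same form when their preconditioner is a multiple of the identity plus a low-rank matrix. A second way is to symmetrize $W_\ell$, which gives an inflation factor of at most $1+1/N$ but requires a factor of $K$ or samples from the model [14, 22]. A third, introduced for lattice field theory by Giusti, Harris, Nada, and Schaefer [9], splits the inverse into differences of shifted inverses.

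We consider the model of [4]: a Matérn covariance in dimension $d\ge2$, with one unknown scale per coordinate, known variance, and known smoothness $\nu>0$. The sites fill a bounded Lipschitz domain. For quasi-uniform sites without noise, the Fisher information has order $n$, and our results are as follows.

1. With $N$ random vectors and the best deflation of rank $t\ge0$, the variance of each approximate score has order
$$
n\left(1+\frac{n^{(2\nu-1)/d}}{N\,(1+t)^{2\nu/(d-1)}}\right).
$$
2. Without deflation, a root converging at the rate $n^{-1/2}$ exists exactly when $N\gtrsim n^{(2\nu-1)/d}$. If the boundary is smooth, a consistent root exists exactly when $N/n^{(2\nu-d-1)/d}\to\infty$. In a smooth planar domain, a fixed $N$ is therefore inconsistent already for $\nu=3/2$.
3. Frequency splitting with $\lceil2\nu\rceil$ explicitly shifted solves gives a root converging at the rate $n^{-1/2}$ from a single random vector. The root is asymptotically efficient if $N\to\infty$, however slowly.

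The theorems also cover a known nugget and, when the nugget is fixed and positive, random sites.

The exponents come from a gain of exactly half a derivative at the boundary. The same half order is known in surface spline interpolation from the work of Johnson [12, 13]. Our upper bound adapts the variational difference quotients of Savaré [19] (see [3] for fractional orders). Our lower bound uses a weak form of the Rellich–Pohozaev identity; compare [17]. For the fixed-domain theory of Matérn estimation without stochastic traces, see, for example, [1, 20].

**2. Covariance matrices and score equations.** Let $d\ge2$, $\nu>0$, and $s=\nu+d/2$, so that $s>1$. The covariance function is
$$
\phi(\mathbf x)=\int f(\boldsymbol\omega)e^{\mathrm i\boldsymbol\omega^T\mathbf x}\,d\boldsymbol\omega,\qquad
f(\boldsymbol\omega)=c_{d,\nu}\,\theta_1\cdots\theta_d\Big(2\nu+\sum_i\theta_i^2\omega_i^2\Big)^{-s},
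$$
normalized by $\phi(\mathbf 0)=1$. The parameter ranges over a closed ball $\Theta\subset(0,\infty)^d$ centered at the true value $\boldsymbol\theta_*$. The sites $\mathbf x_1,\dots,\mathbf x_n$ lie in the closure of a bounded Lipschitz domain $\Omega$. We write $K^0_{ij}=\phi(\mathbf x_i-\mathbf x_j)$ and $K=K^0+\eta I$, where the nugget $\eta\ge0$ is known. The data are $\mathbf y\sim\mathcal N(\mathbf 0,K(\boldsymbol\theta_*))$.

For matrices $B_\ell(\boldsymbol\theta)$ with $\operatorname{tr}B_\ell=\operatorname{tr}W_\ell$, the approximate score equations are $\mathbf G(\boldsymbol\theta)=\mathbf 0$, where
$$
G_\ell=\frac12\mathbf y^TK^{-1}(\partial_\ell K)K^{-1}\mathbf y-\frac1{2N}\sum_{j=1}^N\mathbf u_j^TB_\ell\mathbf u_j. \tag{2.1}
$$
The entries of the $\mathbf u_j$ are independent Rademacher variables or independent standard normal variables. They are independent of $\mathbf y$ and are held fixed as $\boldsymbol\theta$ varies. The equations of [2, 4] have $B_\ell=W_\ell$.

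At $\boldsymbol\theta_*$, the vector $\mathbf G$ has mean zero. Its covariance is the Fisher information $\mathcal I$, with $\mathcal I_{k\ell}=\frac12\operatorname{tr}(W_kW_\ell)$, plus the covariance of the second term in (2.1). If $B^\circ$ denotes the off-diagonal part of $B+B^T$, direct expansion gives
$$
\tfrac12\|B^\circ\|_F^2\le\operatorname{Var}(\mathbf u^TB\mathbf u)\le2\|B\|_F^2. \tag{2.2}
$$

We assume throughout that there are a *resolution* $h>0$ and a constant $\gamma\ge1$ with the following properties.

- **(A1)** Each ball of radius $h$ centered in $\overline\Omega$ contains between $\gamma^{-1}nh^d$ and $\gamma nh^d$ sites.
- **(A2)** With $\varepsilon=nh^{2s}$, we have $\eta\le\gamma\varepsilon$ and $\lambda_{\min}(K)\ge\gamma^{-1}\varepsilon$ on $\Theta$.

Put $m=h^{-d}$. There are two main examples. For quasi-uniform sites and $\eta=0$, one takes $h=Cn^{-1/d}$. Then $m\asymp n$, and (A2) is the standard eigenvalue bound [24, Ch. 12]. For fixed $\eta>0$, one takes $h=n^{-1/(2s)}$. Then (A2) is immediate, and (A1) holds for quasi-uniform sites. By Chernoff's inequality, it also holds with probability tending to one for independent sites whose density is bounded above and below. We condition on the sites.

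All constants, including those in $\lesssim$ and $\asymp$, depend only on $d,\nu,\Omega,\Theta,\gamma$. We assume that $h$ is below a threshold of the same kind, and limits refer to $h\to0$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_\Omega$ is the norm of $L^2(\Omega)$. Singular values $\sigma_j$ are sorted nonincreasingly, and
$$
\operatorname{tail}_t(B)=\Big(\sum_{j>t}\sigma_j(B)^2\Big)^{1/2}
$$
is the Frobenius distance from $B$ to the operators of rank at most $t$.

**2.1. Operator notation.** Write $D_i$ for spatial derivatives and $A=2\nu-\sum_i\theta_i^2D_i^2$. Let $\mathcal H=H^s(\mathbb R^d)$ carry the inner product for which $\phi$ is the reproducing kernel. Its norm is $\|\cdot\|$, and we put
$$
\|g\|_\alpha=\|A^{\alpha/2}g\|\asymp\|g\|_{H^{s+\alpha}},\qquad [g]=(\|g\|\,\|g\|_1)^{1/2}.
$$
The convolution $\mathcal K\psi=\phi*\psi$ is a constant multiple of $A^{-s}\psi$ and satisfies $\langle\mathcal K\psi,w\rangle=\int\psi w$.

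Let $F_\delta$ be the Fourier projector onto $|\boldsymbol\omega|>1/\delta$. The *dyadic pieces* $g_j$ of $g$ are its parts with $|\boldsymbol\omega|\le1$ for $j=0$ and $2^{j-1}<|\boldsymbol\omega|\le2^j$ for $j\ge1$. They satisfy $[g_j]\asymp2^{j/2}\|g_j\|$.

Let $S:\mathcal H\to\mathbb R^n$ be evaluation at the sites, and put $\Lambda=K^{-1}S$ and $\Gamma=S^*K^{-1}S$. Since $K^0=SS^*$, we have $0\le\Gamma\le I$ and $\|\Lambda\|\lesssim\varepsilon^{-1/2}$. Moreover,
$$
\partial_\ell K=ST_\ell S^*,\qquad W_\ell=\Lambda T_\ell S^*,\qquad T_\ell=\theta_\ell^{-1}+2s\theta_\ell D_\ell^2A^{-1}. \tag{2.3}
$$
Here $T_\ell$ is the Fourier multiplier with symbol $\partial_\ell f/f$. Similarly, $\partial_k\partial_\ell K=ST_{k\ell}S^*$, where $T_{k\ell}$ has symbol $\partial_k\partial_\ell f/f$. Both operators are *admissible*, by which we mean self-adjoint and of the form $p(D)A^{-2}$, with $p$ a polynomial of degree at most four with bounded coefficients.

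**2.2. Sampling inequalities.** The first lemma collects standard approximation facts.

**LEMMA 2.1.** *The following hold for $w\in\mathcal H$.*

(a) $|Sw|\lesssim n^{1/2}\|w\|_\Omega+\varepsilon^{1/2}\|w\|$.

(b) *There is a map $J:\mathbb R^n\to L^2(\Omega)$, $J\mathbf z=\sum_jz_ja_j$, such that $\int|a_j|\lesssim1/n$, $\|J\|\lesssim n^{-1/2}$, and $\|w-JSw\|_\Omega\lesssim h^s\|w\|$.*

(c) $\operatorname{tail}_{Cm}(S)^2\lesssim\varepsilon m$ *and* $\|K^{-1/2}S\|_F^2\lesssim m$.

*Proof.* Cover $\overline\Omega$ by the $O(m)$ grid cubes $Q$ of side $h$ that meet it, and let $Q^*$ be a sufficiently large fixed dilate of $Q$. The Bramble–Hilbert lemma, valid also for fractional orders [5], and Sobolev embedding give polynomials $p_Q$ of degree less than $s$, linear in $w$, such that
$$
\sum_Q\|w-p_Q\|_{L^\infty(Q^*)}^2\lesssim h^{2\nu}\|w\|^2. \tag{2.4}
$$
Each $Q$ contains $O(nh^d)$ sites. Since $Q^*\cap\Omega$ contains a ball of radius $ch$, we also have $h^d\|p_Q\|^2_{L^\infty(Q)}\lesssim\|p_Q\|^2_{L^2(Q^*\cap\Omega)}$. This proves (a).

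For (b), take a maximal $3h$-separated subset of $\overline\Omega$ and select sites from the balls of radius $h$ about its points. By (A1), this yields $\lceil\gamma^{-1}nh^d\rceil$ disjoint sets of sites, each of fill distance at most $4h$. By [24, Thm. 3.14], each set carries, for every $\mathbf x\in\Omega$, weights that reproduce at $\mathbf x$ the polynomials of degree less than $s$, vanish at sites farther than $Ch$ from $\mathbf x$, and have bounded absolute sum. Choose them measurably and average over the sets to obtain $a_j(\mathbf x)$.

Then $\sum_j|a_j|\lesssim1$ and $|a_j|\lesssim(nh^d)^{-1}$, whence $\int|a_j|\lesssim1/n$. Schur's test bounds $\|J\|$, and (2.4) bounds the error.

For (c), replacing $w$ by $p_Q$ on each cube defines an approximation of $S$ of rank $O(m)$. By (2.4), each row of the error has norm $O(h^\nu)$, and $nh^{2\nu}=\varepsilon m$. The second assertion follows from (A2) and $\|K^{-1/2}S\|\le1$. $\square$

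For $\delta\ge h$, define a norm $e_\delta\le\|\cdot\|$ on $\mathcal H$ by
$$
e_\delta(v)^2=\min_{\mathbf z}\big\{\|v-S^*\mathbf z\|^2+n\delta^{2s}|\mathbf z|^2\big\}
=\|v\|^2-(Sv)^T(K^0+n\delta^{2s}I)^{-1}Sv. \tag{2.5}
$$
The same minimum with $\eta$ in place of $n\delta^{2s}$ equals $\langle(I-\Gamma)v,v\rangle$. Also, $\Lambda v=\Lambda(v-S^*\mathbf z)+K^{-1}K^0\mathbf z$. Therefore
$$
\|(I-\Gamma)v\|+\varepsilon^{1/2}|\Lambda v|\lesssim e_h(v). \tag{2.6}
$$
By duality, Lemma 2.1(b) gives, for $\psi\in L^2(\Omega)$,
$$
\|\mathcal K\psi-S^*J^*\psi\|\lesssim h^s\|\psi\|_\Omega,\qquad e_\delta(\mathcal K\psi)\lesssim\delta^s\|\psi\|_\Omega. \tag{2.7}
$$
Likewise, Lemma 2.1(a) applied to $F_\delta w$ gives
$$
\|F_\delta S^*\|\lesssim n^{1/2}\delta^s,\qquad\|F_\delta v\|\lesssim e_\delta(v). \tag{2.8}
$$

The number $m$ is the effective sample size.

**LEMMA 2.2.** *All eigenvalues of $\mathcal I$ are of order $m$.*

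*Proof.* For a unit vector $\mathbf a$, put $T=\sum_\ell a_\ell T_\ell$. Then
$$
2\mathbf a^T\mathcal I\mathbf a=\|K^{-1/2}STS^*K^{-1/2}\|_F^2=\|\Gamma^{1/2}T\Gamma^{1/2}\|_F^2\ge\|\Gamma T\Gamma\|_F^2 .
$$
Lemma 2.1(c) gives the upper bound.

Along the $i$th coordinate axis, the symbol of $T$ tends to $\sum_\ell a_\ell/\theta_\ell-2sa_i/\theta_i$. Since $2s\ne d$, one of these limits has modulus at least $c$. After a possible change of sign, the symbol is therefore at least $c/2$ on the ball $B(R\mathbf e_i,2c_1R)$ for all large $R$.

Fix $\chi\in C_c^\infty(\Omega)$ equal to one on a cube of side $b$. Consider the complex span of the functions $\chi e^{\mathrm i\boldsymbol\xi^T\mathbf x}$ with $\boldsymbol\xi\in(2\pi/b)\mathbb Z^d\cap B(R\mathbf e_i,c_1R)$. Its dimension has order $R^d$. For $\psi$ in this span, orthogonality on the cube bounds the coefficient vector by $C\|\psi\|_\Omega$. Hence the part of $\widehat\psi$ outside $B(R\mathbf e_i,2c_1R)$ has $L^2$ norm $O(R^{-k})\|\psi\|_\Omega$ for every $k$.

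Consequently, $v=\mathcal K\psi$ satisfies $\|v\|\asymp R^{-s}\|\psi\|_\Omega$ and $\langle Tv,v\rangle\gtrsim\|v\|^2$. By (2.6) and (2.7), $\|(I-\Gamma)v\|\lesssim(hR)^s\|v\|$. Taking $R=c_2/h$ with $c_2$ small, we find that $\Gamma T\Gamma$ has at least $cm$ eigenvalues exceeding a positive constant. $\square$

**3. The Hutchinson estimator.** The matrix $W_\ell$ is similar to a symmetric matrix of bounded norm, so its eigenvalues give no sign of difficulty. The factorization $W_\ell^T=ST_\ell\Lambda^*$ suggests why its singular values behave differently. The map $\Lambda^*$ forms the kriging predictor of a data vector. For rough data, the predictor is moderate inside $\Omega$ but very large outside. The nonlocal operator $T_\ell$ then carries the exterior values back to the sites. We now measure this effect.

**3.1. Half a derivative.** Let $P$ be the orthogonal projector of $\mathcal H$ onto the closed span $\mathcal H_\Omega$ of the functions $\phi(\cdot-\mathbf x)$, $\mathbf x\in\Omega$. The range of $P^\perp=I-P$ consists of the functions that vanish on $\Omega$. In particular, $SP=S$ and $\mathcal KL^2(\Omega)\subset\mathcal H_\Omega$.

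Let $Z$ be a smooth, compactly supported vector field, viewed also as a differential operator. Let $\Xi_\tau$ be its flow and $\mathcal U_\tau w=w\circ\Xi_\tau$. Since $A^{s/2}ZA^{-s/2}-Z$ is a pseudodifferential operator of order zero, $Z+Z^*$ is bounded on $\mathcal H$. Duhamel's formula gives, for $|\tau|\le1$,
$$
\|\mathcal U_\tau^*-\mathcal U_{-\tau}\|\lesssim|\tau|,\qquad\|\mathcal U_\tau\|^2\le1+C|\tau|. \tag{3.1}
$$
The adjoint acts on $\mathcal K\psi$ by pushing $\psi$ forward along the flow. Both $\mathcal U_\tau$ and $\mathcal U_\tau^*$ are uniformly bounded in each norm $\|\cdot\|_\alpha$, and both differ from the identity by $O(|\tau|)$ as maps from $\|\cdot\|_1$ to $\|\cdot\|$.

A Lipschitz domain has a smooth vector field that points uniformly inward [10, Lemma 1.5.1.9]. Its flow satisfies $\operatorname{dist}(\Xi_\tau\overline\Omega,\Omega^c)\ge2c_0\tau$ for $0\le\tau\le\tau_0$, where $\tau_0\le1$.

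**LEMMA 3.1.** *For $g\in H^{s+1}(\mathbb R^d)$, the following hold.*

(a) $\|F_\delta Pg\|\lesssim\delta^{1/2}[g]$ *for* $\delta>0$.

(b) $e_\delta(Pg)\lesssim\delta^{1/2}[g]$ *for* $\delta\ge h$.

(c) *For $h\le\delta\le\tau_0$ and $L\ge1$,*
$$
|\langle D_ig,Pg\rangle|\lesssim L\delta^{-1}e_\delta(Pg)^2+L^{-1}\big([g]^2+\delta\|g\|_1^2\big).
$$

*Proof.* Put $v=Pg$ and use the inward flow. Parts (a) and (b) are trivial unless $\delta$ is small.

For $|\mathbf a|\le c_0\tau$, let $V$ be $\mathcal U_\tau^*$ followed by translation by $\mathbf a$. Then $V\mathcal H_\Omega\subset\mathcal H_\Omega$, so $\langle v,Vv-v\rangle=\langle g,Vv-v\rangle$. By (3.1),
$$
\|Vv-v\|^2=\|Vv\|^2-\|v\|^2-2\langle V^*g-g,v\rangle\lesssim\tau[g]^2 .
$$
Using this for $\mathbf a=\mathbf 0$ and for $|\mathbf a|=c_0\tau$, we obtain $\|v(\cdot-\mathbf a)-v\|^2\lesssim|\mathbf a|\,[g]^2$. Averaging over $|\mathbf a|\le\delta$ and applying Plancherel's theorem proves (a). Summing over dyadic pieces then gives $\|(I-F_\delta)v\|_1\lesssim\delta^{-1/2}[g]$.

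Next, let $\tilde v$ be the convolution of $\mathcal U_\tau^*v$ with a standard mollifier of radius $c_0\tau$. Then $\tilde v=\mathcal K\psi$ with $\psi\in C_c^\infty(\Omega)$ and $\|\psi\|_\Omega\asymp\|\tilde v\|_s$. Treating $F_\delta v$ and $(I-F_\delta)v$ separately, we find
$$
\|v-\tilde v\|+\tau\|\tilde v\|_1+\tau^s\|\tilde v\|_s\lesssim E,\qquad E=\|F_\delta v\|+\tau\delta^{-1/2}[g]. \tag{3.2}
$$
With $\tau=\delta$, part (b) follows from (a) and (2.7).

For (c), observe that $D_i\tilde v\in\mathcal H_\Omega$ and $\langle\tilde v,D_i\tilde v\rangle=0$. Hence
$$
\langle D_ig,\tilde v\rangle=-\langle v,D_i\tilde v\rangle=-\langle v-\tilde v,D_i\tilde v\rangle .
$$
By (3.2),
$$
|\langle D_ig,v\rangle|\lesssim E\|g\|_1+E^2/\tau\lesssim E^2/\tau+\tau\|g\|_1^2.
$$
Take $\tau=\delta/L$ and use (2.8). $\square$

Since $\Lambda g=\Lambda Pg$, part (b) and (2.6) give
$$
|\Lambda g|\lesssim n^{-1/2}h^{1/2-s}[g]. \tag{3.3}
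$$

**3.2. Upper bound.** Although $T_\ell$ is nonlocal, it is a quotient of differential operators. The exterior can therefore influence the interior only through a thin layer about $\partial\Omega$.

**LEMMA 3.2.** *Let $T$ be admissible and $\kappa\ge1$. Suppose that $B:\mathcal H\to\mathbb R^n$ satisfies $\|B\|\lesssim\varepsilon^{-1/2}$ and $|Bg|\lesssim\kappa n^{-1/2}h^{1/2-s}[g]$. Then $\|STB^*\|\lesssim\kappa h^{1/2-s}$. Moreover, for $h\le r\le1$ there is a subspace of $\mathbb R^n$ of codimension $O(r^{1-d})$ on which*
$$
|STB^*\mathbf z|\lesssim|SB^*\mathbf z|+\kappa(r/h)^{s-1/2}|\mathbf z|.
$$

*Proof.* Let $|\mathbf z|=1$, $w=B^*\mathbf z$, and $b=\kappa n^{-1/2}h^{1/2-s}$. The dyadic pieces of $w$ satisfy $\|w_j\|^2=\mathbf z^TBw_j$, so $\|w_j\|\lesssim b2^{j/2}$. Thus
$$
\|(I-F_r)w\|\lesssim br^{-1/2},\qquad\|F_rw\|_{L^2(\mathbb R^d)}\lesssim br^{s-1/2}. \tag{3.4}
$$
For $r=1$ this gives $\|Tw\|_{L^2}\lesssim b$, and Lemma 2.1(a) proves the first assertion.

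Put $\zeta=A^{-2}w$. There are $O(r^{1-d})$ grid cubes $Q$ of side $r$ within distance $2r$ of $\partial\Omega$. Define the subspace by requiring that $\zeta$ be orthogonal in each $L^2(Q)$ to the polynomials of degree less than $s+4$. The Bramble–Hilbert lemma then gives
$$
\sum_{i=0}^4r^{i-4}|\zeta|_{H^i(Q)}\lesssim r^s|(I-F_r)\zeta|_{H^{s+4}(Q)}+|F_r\zeta|_{H^4(Q)}.
$$
Let $\chi$ be a smooth cutoff at scale $r$, equal to one within distance $r$ of $\partial\Omega$ and to zero beyond distance $2r$. Summing squares over $Q$ and using (3.4), we get $\|\chi\zeta\|_{H^4}\lesssim br^{s-1/2}$.

The function $\zeta_0=1_\Omega(1-\chi)\zeta$ has compact support in $\Omega$. Therefore
$$
\|\zeta_0\|_{H^4}\asymp\|A^2\zeta_0\|_\Omega\lesssim\|w\|_\Omega+\|\chi\zeta\|_{H^4}.
$$
Since $Tw=p(D)(\zeta_0+\chi\zeta)$ on $\Omega$, we conclude that $\|Tw\|_\Omega\lesssim\|w\|_\Omega+br^{s-1/2}$. Now apply Lemma 2.1(a) to $Tw$ and Lemma 2.1(b) to $w$, recalling that $\varepsilon^{1/2}\|w\|\lesssim1$. $\square$

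By (3.3), the lemma applies to $B=\Lambda$ with $\kappa=1$, and $\|S\Lambda^*\|\le1$. Given $j$, choose $r=\max\{h,Cj^{-1/(d-1)}\}$, so that the codimension is less than $j$. If this $r$ exceeds one, use the first assertion instead. The minimax theorem yields
$$
\sigma_j(\Lambda TS^*)\lesssim\beta_j,\qquad\beta_j:=1+\big(hj^{1/(d-1)}\big)^{1/2-s}. \tag{3.5}
$$
The squared singular values beyond index $Cm$ sum to $O(m)$ by Lemma 2.1(c). Since $(2s-1)/(d-1)=1+2\nu/(d-1)$, it follows that
$$
\operatorname{tail}_t(\Lambda TS^*)^2\lesssim m+h^{1-2s}(1+t)^{-2\nu/(d-1)}. \tag{3.6}
$$

**3.3. Lower bound.** Fix $\ell$ and write $T=T_\ell$ and $W=W_\ell$. Let $r\le r_0$, where $r_0\le\tau_0$ is a small constant. Because $\Omega$ is Lipschitz, it contains a family of $\asymp r^{1-d}$ disjoint balls $B(\mathbf z,3r)$, each within distance $Cr$ of a ball $B(\mathbf z',r)$ disjoint from $\Omega$. Let $\Omega_r$ be the union of the balls $B(\mathbf z,2r)$. Its volume has order $r$.

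Fix an integer $p>s$ and a nonnegative $\chi\in C_c^\infty(B(\mathbf 0,1))$ of integral one. For $\mathbf x\in\Omega_r$, put
$$
\psi_{\mathbf x}=r^{-d}(D_1^p\chi)\big((\cdot-\mathbf x)/r\big)\in C_c^\infty(\Omega),\qquad g_{\mathbf x}=T\mathcal K\psi_{\mathbf x}.
$$
Define $\Phi:L^2(\Omega_r)\to L^2(\Omega)$ by $\Phi a=\int_{\Omega_r}a(\mathbf x)\psi_{\mathbf x}\,d\mathbf x$. The Fourier transform of $\psi_{\mathbf x}$ is $O(|r\boldsymbol\omega|^p)$ near zero and decays rapidly in $r\boldsymbol\omega$. Hence, for $\alpha=0,1$,
$$
\|g_{\mathbf x}\|_\alpha\lesssim r^{\nu-\alpha},\quad
\|T\mathcal K\Phi a\|_\alpha\lesssim r^{s-\alpha}\|a\|_{L^2},\quad
\|\Phi\|\lesssim1,\quad\|\Phi\|_F^2\lesssim r^{1-d}. \tag{3.7}
$$

**LEMMA 3.3.** $\displaystyle\int_{\Omega_r}\sum_i|\langle D_ig_{\mathbf x},Pg_{\mathbf x}\rangle|\,d\mathbf x\gtrsim r^{2\nu}$.

*Proof.* Let $V(\mathbf x)=\|P^\perp g_{\mathbf x}\|^2$. Since $\|g_{\mathbf x}\|$ is constant, $\partial V/\partial x_i=2\langle D_ig_{\mathbf x},Pg_{\mathbf x}\rangle$. The operator $AT$ is differential, so $Ag_{\mathbf x}=\mathcal K(AT\psi_{\mathbf x})\in\mathcal H_\Omega$. Thus the $\mathcal H$-valued function $\mathbf x\mapsto P^\perp g_{\mathbf x}$ is annihilated by $A$ on $\Omega_r$, and
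$$
\sum_i\theta_i^2\frac{\partial^2V}{\partial x_i^2}=4\nu V+2\sum_i\theta_i^2\|P^\perp D_ig_{\mathbf x}\|^2. \tag{3.8}
$$

We claim that $\|P^\perp D_1g_{\mathbf x}\|\gtrsim r^{\nu-1}$ on each $B(\mathbf z,r)$. Put
$$
v_r=D_1^{p+1}D_\ell^2\Big(2\nu r^2-\sum_i\theta_i^2D_i^2\Big)^{-1}\chi .
$$
As $r\to0$, these functions converge in every Sobolev norm to a function $v_0$. If $v_0$ had compact support, its Fourier transform would be smooth. Since $\widehat\chi(\mathbf 0)\ne0$, the homogeneous function $\omega_1^{p+1}\omega_\ell^2/\sum_i\theta_i^2\omega_i^2$ would then be a polynomial, which is false for $d\ge2$.

On the connected set $\{|\cdot|>1\}$, the function $v_0$ solves $\sum_i\theta_i^2D_i^2v_0=0$ and is therefore analytic. It follows that $v_0$ vanishes on no ball there. By compactness,
$$
\int\chi(\cdot-\boldsymbol\xi)\,v_r^2\gtrsim1\qquad\text{for }3\le|\boldsymbol\xi|\le C,\quad r\le r_0 .
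$$
Take $\boldsymbol\xi=(\mathbf z'-\mathbf x)/r$ and $w=\big(\chi(\cdot-\boldsymbol\xi)v_r\big)\big((\cdot-\mathbf x)/r\big)$. Then $w$ vanishes on $\Omega$, $\|w\|\lesssim r^{-\nu}$, and by (2.3),
$$
\langle D_1g_{\mathbf x},w\rangle=\int w\,D_1T\psi_{\mathbf x}=2s\theta_\ell r^{-1}\int\chi(\cdot-\boldsymbol\xi)\,v_r^2\gtrsim r^{-1}.
$$
This proves the claim.

Multiply (3.8) by a nonnegative cutoff that is one on $B(\mathbf z,r)$ and is supported in $B(\mathbf z,2r)$. Integration by parts gives $r^{d+2\nu-2}\lesssim r^{-1}\int_{B(\mathbf z,2r)}|\nabla V|$. Summing over the balls proves the lemma. $\square$

We next transfer this statement to the matrix $W$.

**LEMMA 3.4.** *There are constants $c,C$ such that, for $Ch\le r\le r_0$, there exist an orthogonal projector $\Pi$ on $\mathbb R^n$ and operators $\Psi,Y:L^2(\Omega_r)\to\mathbb R^n$ with the following properties.*

(a) $\|\Psi\|\lesssim1$, *and each row of $\Psi$ has norm* $O((h/r)^{d/2})$.

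(b) $\|\Psi\|_F+\|\Pi W\Psi-Y\|_F+\|\Pi W^T\Psi\|_F\lesssim r^{(1-d)/2}$.

(c) $\operatorname{tail}_k(Y)\gtrsim h^{1/2-s}r^\nu$ *for* $0\le k\le cr^{1-d}$.

*Proof.* Put $\mathcal E(\delta)=\int_{\Omega_r}e_\delta(Pg_{\mathbf x})^2\,d\mathbf x$. Lemma 3.1(b) and (3.7) give $\mathcal E(\delta)\lesssim\delta r^{2\nu}$ for all $\delta\ge h$. For $h\le\delta\le r$, Lemmas 3.1(c) and 3.3 give
$$
r^{2\nu}\lesssim L\delta^{-1}\mathcal E(\delta)+L^{-1}r^{2\nu}.
$$
Taking $L$ to be a large constant shows that $\mathcal E(\delta)\asymp\delta r^{2\nu}$ in this range.

Let $(\lambda_i,\mathbf q_i)$ be orthonormal eigenpairs of $K^0$, and let the measure $\pi$ place mass $\int_{\Omega_r}(\mathbf q_i^TSg_{\mathbf x})^2d\mathbf x$ at $\lambda_i$. By (2.5),
$$
\mathcal E(\delta')-\mathcal E(\delta)=\int\Big(\frac1{\lambda+n\delta^{2s}}-\frac1{\lambda+n\delta'^{2s}}\Big)d\pi(\lambda).
$$
The choice $\delta'=2\delta$ gives $\pi([0,n\delta^{2s}])\lesssim n\delta^{2s+1}r^{2\nu}$ for all $\delta\ge h$. The choice $\delta=h$, $\delta'=Ch$, with $C$ large, gives
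$$
\varepsilon\int(\lambda+\varepsilon)^{-2}d\pi(\lambda)\gtrsim hr^{2\nu}.
$$
By the preceding bound and a dyadic sum, the range $\lambda>L_1^{2s}\varepsilon$ contributes only $O(L_1^{1-2s}hr^{2\nu})$ to the left side. Fix $L_1$ large, and let $\Pi$ be the spectral projector of $K^0$ for $[0,L_1^{2s}\varepsilon]$. Since $\eta\le\gamma\varepsilon$,
$$
\int_{\Omega_r}|\Pi\Lambda g_{\mathbf x}|^2d\mathbf x\gtrsim hr^{2\nu}/\varepsilon. \tag{3.9}
$$

Define $Y=n^{1/2}\Pi\Lambda T\mathcal K\Phi$ and $\Psi=n^{1/2}J^*\Phi$. By (3.9), (3.3), and (3.7),
$$
\|Y\|_F^2\gtrsim h^{1-2s}r^{2\nu}=r^{1-d}(r/h)^{2s-1},\qquad\|Y\|^2\lesssim(r/h)^{2s-1}.
$$
Now (c) follows from $\operatorname{tail}_k(Y)^2\ge\|Y\|_F^2-k\|Y\|^2$.

The bounds for $\|\Psi\|$ and $\|\Psi\|_F$ follow from (3.7) and Lemma 2.1(b). Since $\|\Phi a\|_\infty\lesssim r^{-d/2}\|a\|_{L^2}$ and $\int|a_j|\lesssim1/n$, each row of $\Psi$ has norm $O((nr^d)^{-1/2})$. Assumption (A1) implies $nh^d\gtrsim1$, which proves (a).

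Finally,
$$
\Pi W\Psi-Y=n^{1/2}\Pi\Lambda T(S^*J^*-\mathcal K)\Phi,
$$
and the operator preceding $\Phi$ is bounded by (2.7). Also, $\|\Pi W^T\|\le\|\Pi S\|\|T\|\|\Lambda\|\lesssim1$. This proves (b). $\square$

**3.4. Variance and deflation.** The two bounds match. In particular, the number of large singular values is governed by the surface of the domain.

**THEOREM 3.5.** *Under* (A1) *and* (A2), *for every $\ell$ and $1\le j\le n$,*
$$
1+\sigma_j(W_\ell)\asymp1+\big(hj^{1/(d-1)}\big)^{1/2-s}.
$$

*Proof.* The upper bound is (3.5). For the lower bound, take $r=c_1j^{-1/(d-1)}$, with $c_1$ so small that $r\le r_0$ and $6j\le cr^{1-d}$. If $r<Ch$, then $\beta_j\lesssim1$ and there is nothing to prove. Otherwise Lemma 3.4 gives
$$
r^{(1-d)/2}(r/h)^{s-1/2}\lesssim\operatorname{tail}_{j-1}(Y)\le\sigma_j(W)\|\Psi\|_F+\|\Pi W\Psi-Y\|_F\lesssim r^{(1-d)/2}\big(\sigma_j(W)+1\big).\qquad\square
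$$

A deflated estimator of $\operatorname{tr}W_\ell$ has the form
$$
\operatorname{tr}R+\frac1N\sum_{j=1}^N\mathbf u_j^T(W_\ell-R)\mathbf u_j,\qquad\operatorname{rank}R\le t, \tag{3.10}
$$
where $R$ is independent of the $\mathbf u_j$. Large singular values alone do not force a large variance, because the estimator ignores the skew-symmetric part of the matrix and, for Rademacher vectors, also its diagonal. The next theorem excludes both kinds of cancellation.

**THEOREM 3.6.** *Under* (A1) *and* (A2), *for every $\ell$ and every integer $t\ge0$,*
$$
m+\inf_{\operatorname{rank}R\le t}\operatorname{Var}\big(\mathbf u^T(W_\ell-R)\mathbf u\big)\asymp m\left(1+\frac{h^{1-2\nu}}{(1+t)^{2\nu/(d-1)}}\right).
$$

*Proof.* The upper bound follows from (2.2) and (3.6). For the lower bound, choose $r$ as in the preceding proof with $j=1+t$, and put $b=h^{1/2-s}r^\nu$. Given $R$, let $M=(W-R)^\circ$. By (2.2), it suffices to prove that $b\lesssim\|M\|_F+m^{1/2}$. We may assume that $r/h$ exceeds any fixed constant, since otherwise $b^2\lesssim h^{1-d}\le m$.

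Write
$$
W+W^T=M+R+R^T+\Delta,
$$
with $\Delta$ diagonal. Let $\Delta_1$ retain the $4t$ entries of $\Delta$ of largest modulus, and put $\Delta_2=\Delta-\Delta_1$. By (3.6),
$$
\|\Delta_2\|_F=\operatorname{tail}_{4t}(\Delta)\le2\operatorname{tail}_t(W)+\|M\|_F\lesssim m^{1/2}+b+\|M\|_F .
$$
Lemma 3.4(a) gives $\|\Delta_2\Psi\|_F\lesssim(h/r)^{d/2}\|\Delta_2\|_F$. Now
$$
\Pi W\Psi=\Pi(R+R^T+\Delta_1)\Psi+\Pi(M+\Delta_2-W^T)\Psi,
$$
and the first term has rank at most $6t$. Parts (b) and (c) of Lemma 3.4 therefore give
$$
b\lesssim\operatorname{tail}_{6t}(Y)\lesssim\|M\|_F+m^{1/2}+(h/r)^{d/2}\,b .
$$
The last term is absorbed when $r/h$ is large. $\square$

**COROLLARY 3.7.** *With the trace estimator* (3.10), *the least possible variance of the $\ell$th approximate score at $\boldsymbol\theta_*$ has order*
$$
m\left(1+\frac{h^{1-2\nu}}{N(1+t)^{2\nu/(d-1)}}\right).
$$
*For $\nu>1/2$, the least value of $N+t$ that makes this variance $O(m)$ has order $h^{-(2\nu-1)(d-1)/(2\nu+d-1)}$.*

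*Proof.* Conditionally on $R$, the variance is $\mathcal I_{\ell\ell}+\operatorname{Var}(\mathbf u^T(W_\ell-R)\mathbf u)/(4N)$. Apply Lemma 2.2 and Theorem 3.6. For the second assertion, $N(1+t)^{2\nu/(d-1)}$ is at most $(N+t)^{1+2\nu/(d-1)}$, and it has this order when $N=t$. $\square$

**3.5. Convergence.** To pass from the variance of the equations to their roots, we must control the dependence on $\boldsymbol\theta$. Put
$$
\kappa_\Omega=1\ \text{ if }\partial\Omega\text{ is }C^\infty,\qquad\kappa_\Omega=\log(1/h)\ \text{ otherwise.}
$$

**LEMMA 3.8.** *Uniformly on $\Theta$, $\ \|\partial_kW_\ell\|_F^2\lesssim\kappa_\Omega^2\,m(1+h^{1-2\nu})$.*

*Proof.* We have $\partial_kW_\ell=\Lambda T_{k\ell}S^*-BT_\ell S^*$, where $B=\Lambda T_k\Gamma$. The first term is covered by (3.6).

Suppose that $B$ satisfies the hypotheses of Lemma 3.2 with $\kappa=\kappa_\Omega$. Since $|SB^*\mathbf z|\le|W_k^T\mathbf z|$, we may intersect the subspaces that the lemma provides for $B$ and for $\Lambda$. This gives $\sigma_j(BT_\ell S^*)\lesssim\kappa_\Omega\beta_j$, and the result follows as in (3.6).

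It remains to check those hypotheses. Clearly $\|B\|\lesssim\varepsilon^{-1/2}$. Also $\Gamma g=Pg-(I-\Gamma)Pg$, and the last term has norm $O(h^{1/2}[g])$ by (2.6) and Lemma 3.1(b). Hence it suffices to prove
$$
|\Lambda T_kPg|\lesssim\kappa_\Omega\, n^{-1/2}h^{1/2-s}[g]. \tag{3.11}
$$
By Lemma 3.1(a), $\|F_hPg\|\lesssim h^{1/2}[g]$, and each of the $O(\log(1/h))$ dyadic pieces $v_j$ of $(I-F_h)Pg$ satisfies $[T_kv_j]\lesssim[g]$. Applying $\|\Lambda\|\lesssim\varepsilon^{-1/2}$ to the first part and (3.3) to the others proves (3.11) in a Lipschitz domain.

Now let $\partial\Omega$ be smooth, and put $w=P^\perp g$. Let $Z$ be a smooth, compactly supported field tangent to $\partial\Omega$. Its operators $\mathcal U_\tau$ preserve the range of $P^\perp$. For $v=\mathcal U_\tau w-w$, two applications of (3.1) give
$$
\begin{aligned}
\|v\|^2=\langle w,\mathcal U_\tau^*v-v\rangle
&=\langle g,\mathcal U_{-\tau}v-v\rangle+O(|\tau|\|g\|\|v\|)\\
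&=\langle\mathcal U_\tau g-g,v\rangle+O(|\tau|\|g\|\|v\|).
\end{aligned}
$$
Thus $\|Zw\|\lesssim\|g\|_1$.

Put $\zeta=A^{-1}w$. Since $AZ\zeta=Zw+(AZ-ZA)\zeta$ and the commutator has order two, both $\zeta$ and $Z\zeta$ have $H^{s+2}$ norm $O(\|g\|_1)$. Take finitely many fields spanning the tangent spaces of $\partial\Omega$. The trace theorem then gives $\|\zeta\|_{H^{s+5/2}(\partial\Omega)}\lesssim\|g\|_1$. Because $A\zeta=0$ in $\Omega$, regularity for the Dirichlet problem [15, Ch. 2] yields $\|\zeta\|_{H^{s+3}(\Omega)}\lesssim\|g\|_1$.

On $\Omega$ we have $T_kPg=T_kg-2s\theta_kD_k^2\zeta$. This function therefore has $H^{s+1}(\Omega)$ norm $O(\|g\|_1)$, and its $H^s(\Omega)$ norm is $O(\|g\|)$. Stein's extension operator [21, Ch. VI], which by interpolation is bounded at both orders, extends it to a function $g'$ with $[g']\lesssim[g]$. Since $\Lambda T_kPg=\Lambda g'$, inequality (3.3) proves (3.11). $\square$

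The next lemma applies to any choice of continuously differentiable matrices $B_\ell$ in (2.1).

**LEMMA 3.9.** *Let $\rho\ge m^{-1/2}$ and $\kappa\ge1$. Suppose that $\mathbb E|\mathbf G(\boldsymbol\theta_*)|^2\asymp m^2\rho^2$ and that $\|\partial_kB_\ell\|_F\lesssim\kappa N^{1/2}m\rho$ on $\Theta$.*

(a) *If $\kappa\rho\to0$, then with probability tending to one $\mathbf G$ has a root $\hat{\boldsymbol\theta}$, and this root satisfies*
$$
\hat{\boldsymbol\theta}-\boldsymbol\theta_*=\mathcal I^{-1}\mathbf G(\boldsymbol\theta_*)+o_P(\rho)=O_P(\rho).
$$

(b) *There is $c>0$ such that, with probability at least $c$, $\mathbf G$ has no root within distance $c\min\{\rho,1/\kappa\}$ of $\boldsymbol\theta_*$.*

*Proof.* The spectral densities for different parameters are comparable, so $K(\boldsymbol\theta)\asymp K_*:=K(\boldsymbol\theta_*)$ as quadratic forms. For $1\le|\alpha|\le3$, the symbol $\partial^\alpha f/f$ is bounded. By Lemma 2.1(c), the matrix $K^{-1/2}(\partial^\alpha K)K^{-1/2}$ therefore has norm $O(1)$ and trace norm $O(m)$.

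The product rule now has two consequences. First, $\mathbb E\mathbf G$, which vanishes at $\boldsymbol\theta_*$ and has Jacobian $-\mathcal I$ there, has second derivatives of size $O(m)$. Second, the first derivatives of $K_*^{1/2}K^{-1}(\partial_\ell K)K^{-1}K_*^{1/2}$ have Frobenius norm $O(m^{1/2})$.

By the Hanson–Wright inequality [18], a centered quadratic form in independent normal or Rademacher variables has subexponential norm at most a constant times the Frobenius norm of its matrix. The increments of $\mathbf G-\mathbb E\mathbf G$ thus have subexponential norm $O(\kappa m\rho|\boldsymbol\theta-\boldsymbol\theta'|)$. Chaining over a ball in $\mathbb R^d$ [23, §2.2] gives
$$
\mathbb E\sup_{|\boldsymbol\theta-\boldsymbol\theta_*|\le\delta}\big|\mathbf G(\boldsymbol\theta)-\mathbf G(\boldsymbol\theta_*)+\mathcal I(\boldsymbol\theta-\boldsymbol\theta_*)\big|\lesssim m\delta(\delta+\kappa\rho). \tag{3.12}
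$$

For (a), take $\delta=L\rho$, with $L\to\infty$ so slowly that the right side is $o(m\rho)$. By Lemma 2.2, the map $\boldsymbol\theta\mapsto\boldsymbol\theta+\mathcal I^{-1}\mathbf G(\boldsymbol\theta)$ equals $\boldsymbol\theta_*+\mathcal I^{-1}\mathbf G(\boldsymbol\theta_*)+o_P(\rho)$ uniformly on the ball. With probability tending to one it maps the ball into itself, and Brouwer's theorem supplies the root.

For (b), the $L^4$ and $L^2$ norms of a quadratic polynomial in normal and Rademacher variables are comparable, by hypercontractivity. The Paley–Zygmund inequality gives $|\mathbf G(\boldsymbol\theta_*)|\ge c_1m\rho$ with probability at least $c_1$. For $\delta=c\min\{\rho,1/\kappa\}$, (3.12) gives
$$
\mathbb E\sup_{|\boldsymbol\theta-\boldsymbol\theta_*|\le\delta}|\mathbf G(\boldsymbol\theta)-\mathbf G(\boldsymbol\theta_*)|\lesssim c\,m\rho .
$$
Choose $c$ small and apply Markov's inequality. $\square$

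**THEOREM 3.10.** *Assume* (A1) *and* (A2), *let $B_\ell=W_\ell$ in* (2.1), *and put*
$$
\rho^2=h^d+h^{d+1-2\nu}/N .
$$
*If $\kappa_\Omega\rho\to0$, then with probability tending to one the equations have a root, whose distance from $\boldsymbol\theta_*$ is $O_P(\rho)$. For every $N$, with probability at least $c$ they have no root within distance $c\min\{\rho,1/\kappa_\Omega\}$ of $\boldsymbol\theta_*$.*

*Proof.* Corollary 3.7 with $t=0$ and Lemma 3.8 verify the hypotheses of Lemma 3.9. $\square$

**COROLLARY 3.11.** *In the setting of Theorem* 3.10, *the following hold.*

(a) *A sequence of roots with error $O_P(m^{-1/2})$ exists if and only if $\liminf Nh^{2\nu-1}>0$.*

(b) *If $\partial\Omega$ is smooth, a consistent sequence of roots exists if and only if $Nh^{2\nu-d-1}\to\infty$. For bounded $N$, this means $\nu<(d+1)/2$.*

*Proof.* The two conditions say that $\rho=O(m^{-1/2})$ and that $\rho\to0$, respectively. Their sufficiency is the first part of the theorem. If the condition in (a) fails, then $m^{1/2}\min\{\rho,1/\kappa_\Omega\}\to\infty$ along a subsequence. If the condition in (b) fails, then $\min\{\rho,1\}$ stays away from zero along a subsequence. The second part of the theorem proves necessity in both cases. $\square$

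For a general Lipschitz boundary, bounded $N$, and $\nu\ge(d+1)/2$, the theorem gives an error of at least $c/\log m$ with probability at least $c$. We do not prove inconsistency in that case.

**4. The split estimator.** The large singular values couple the scale $h$ to much coarser scales. We therefore divide the range from $h$ to $1$ into bands. Let
$$
q=\lceil2\nu\rceil,\qquad h_i=h^{1-i/q}\quad(0\le i\le q),\qquad\mu_0=0,\qquad\mu_i=nh_i^{2s}\quad(1\le i<q).
$$
Put $K_i=K+\mu_iI$. Let $C_i=(\mu_{i+1}-\mu_i)K_{i+1}^{-1}$ for $i<q-1$, and let $C_{q-1}=I$. Define
$$
B_\ell=\sum_{i=0}^{q-1}K_i^{-1}(\partial_\ell K)\,C_i. \tag{4.1}
$$
The resolvent identity gives $\sum_iC_iK_i^{-1}=K^{-1}$, so $\operatorname{tr}B_\ell=\operatorname{tr}W_\ell$ exactly.

The telescoping sum, with one inverse placed on each side, is the split-even construction of [9]. Our contribution is the choice of shifts and the proof that a number of them independent of $n$ suffices. The computation is given in Algorithm 1.

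---

**Algorithm 1** Split estimator of $\operatorname{tr}(K^{-1}\partial_\ell K)$

**Input:** Matrices $K$ and $\partial_\ell K$, shifts $\mu_0,\dots,\mu_{q-1}$, block vector $U=[\mathbf u_1,\dots,\mathbf u_N]$

1. For $i=0,\dots,q-1$, solve $(K+\mu_iI)X_i=U$.
2. Set $Y_i=(\mu_{i+1}-\mu_i)X_{i+1}$ for $i<q-1$, and set $Y_{q-1}=U$.
3. For each $\ell$, return $N^{-1}\sum_i\operatorname{tr}\big[X_i^T(\partial_\ell K)Y_i\big]$.

---

**THEOREM 4.1.** *Assume* (A1) *and* (A2), *and use the matrices* (4.1) *in* (2.1). *Then $\|B_\ell\|_F^2\lesssim m$. For any choice of $N\ge1$, with probability tending to one the equations have a root, and this root satisfies*
$$
\hat{\boldsymbol\theta}-\boldsymbol\theta_*=\mathcal I^{-1}\mathbf G(\boldsymbol\theta_*)+o_P(m^{-1/2}).
$$
*The leading term has mean zero and covariance between $\mathcal I^{-1}$ and $(1+C/N)\mathcal I^{-1}$. If $N\to\infty$, then $\mathcal I^{1/2}(\hat{\boldsymbol\theta}-\boldsymbol\theta_*)$ converges in distribution to a standard normal vector.*

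*Proof.* A covering argument shows that (A1) holds at every scale between $h$ and $1$, with a larger constant. Hence $K_i$ satisfies (A1) and (A2) with resolution $h_i$. Let $\Lambda_i$ and $\Gamma_i$ be its operators, and put $L=h^{-1/q}=h_{i+1}/h_i$. Then $L^{2\nu}\le h^{-1}$.

The $i$th term of (4.1) is $M_i=\Lambda_iT_\ell S^*C_i$. We have $\|C_i\|\le1$ and
$$
\|S^*C_i\|\lesssim n^{1/2}h_{i+1}^s,\qquad\|S^*C_i\|_F\lesssim n^{1/2}h_{i+1}^\nu. \tag{4.2}
$$
For $i<q-1$, these bounds follow from $K_{i+1}\ge\mu_{i+1}I$ and Lemma 2.1(c). For $i=q-1$, they follow from $\|S\|_F^2=n$.

To bound $\|M_i\|$, let $v=S^*C_i\mathbf z$ with $|\mathbf z|=1$, and split $v$ by frequency.

- The part $v'$ below frequency $1/h_{i+1}$ has $[v']\lesssim n^{1/2}h_{i+1}^{s-1/2}$, by (4.2).
- A dyadic piece $v_j$ at frequency about $1/\delta$, with $h_i\le\delta\le h_{i+1}$, has $[v_j]\lesssim n^{1/2}\delta^{s-1/2}$, by (2.8).
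- The remainder has $\|F_{h_i}v\|\lesssim n^{1/2}h_i^s$, again by (2.8).

Apply (3.3) for $\Lambda_i$ to the first two kinds of terms, and $\|\Lambda_i\|\lesssim n^{-1/2}h_i^{-s}$ to the remainder. Summation gives $\|M_i\|\lesssim L^{s-1/2}$. With $t=\lceil h_{i+1}^{1-d}\rceil$, inequality (3.6) now yields
$$
\|M_i\|_F^2\le t\|M_i\|^2+\operatorname{tail}_t(\Lambda_iT_\ell S^*)^2\lesssim h_i^{1-d}L^{2\nu}+h_i^{-d}\lesssim m .
$$
This proves the first assertion. Together with (2.2) and Lemma 2.2, it also proves the covariance bounds.

Differentiation gives
$$
\partial_kM_i=\Lambda_i\big(T_{k\ell}-T_k\Gamma_iT_\ell-T_\ell\Gamma_{i+1}T_k\big)S^*C_i,
$$
with the convention $\Gamma_q=0$. By (4.2),
$$
\|\partial_kM_i\|_F\lesssim h_i^{-s}h_{i+1}^\nu=h_i^{-d/2}L^\nu\le(m/h)^{1/2}.
$$
Lemma 3.9(a) therefore applies with $\rho=m^{-1/2}$ and $\kappa=h^{-1/2}$, because $\kappa\rho=h^{(d-1)/2}\to0$.

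If $N\to\infty$, then $\mathbf G(\boldsymbol\theta_*)$ differs from the exact score by $o_P(m^{1/2})$. Every standardized linear combination of the exact scores is a centered Gaussian quadratic form with variance one and eigenvalues $O(m^{-1/2})$. Lyapunov's theorem and the Cramér–Wold device complete the proof. $\square$

**5. Practical issues.** We close the analysis with its consequences for cost and a comparison with published computations.

**5.1. Computational costs.** Table 5.1 lists, for $\nu>1/2$, the number of solves that keeps the variance of the equations at the level of the Fisher information. The first two rows are sharp in order, with one solve charged per deflated direction. The last row is an upper bound. The solve with the data vector is not counted.

TABLE 5.1. *Number of solves per evaluation of the trace terms.*

| Estimator | General | $d=\nu=2$, $\eta=0$ | $d=\nu=2$, fixed $\eta>0$ |
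|---|---|---|---|
| Hutchinson | $h^{1-2\nu}$ | $n^{3/2}$ | $n^{1/2}$ |
| Best deflation | $h^{-(2\nu-1)(d-1)/(2\nu+d-1)}$ | $n^{3/10}$ | $n^{1/10}$ |
| Algorithm 1 | $\lceil2\nu\rceil$ | $4$ | $4$ |

For quasi-uniform sites without noise and $\nu>(d+1)/2$, the Hutchinson estimator thus needs more solves than the $n$ that give the trace exactly. Preconditioning or deflating the linear solver does not alter this count, because it leaves the computed quadratic forms unchanged.

Algorithm 1 needs $h$ only up to a constant factor and uses no factor of $K$. Its systems share their right-hand sides and are no worse conditioned than $K$, so a block solver such as that of [4] can be applied to each. We have assumed exact solves and have not bounded the cost of one solve.

**5.2. Published numerical results.** The simulation in [4, §5.2] has $d=2$, $\nu=2$, $\eta=0$, and $N=100$, with quasi-uniform sites in a Lipschitz domain. By Lemma 2.2 and Theorem 3.6, the contribution of the random vectors to the linearized error $\mathcal I^{-1}\mathbf G(\boldsymbol\theta_*)$ has root mean square of order $N^{-1/2}n^{1/4}$.

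This power of $n$ doubles between the $32\times32$ and $128\times128$ grids. The two standard deviations reported there rise from $.0056$ to $.0092$ and from $.0035$ to $.0065$, that is, by factors of $1.6$ and $1.9$. So short a range cannot confirm an exponent, but the figures are consistent with it. We have run no new experiments.

**6. Conclusion.** For Matérn scale parameters on a fixed Lipschitz domain in dimension at least two, the boundary determines the number of random right-hand sides needed in the score equations whenever $\nu>1/2$. We have found this number up to constants, along with the effect of deflation of every rank on the variance and, for smooth boundaries, the threshold for consistency. A fixed number of shifted solves restores the maximum likelihood rate. Our convergence statements concern roots near the true parameter and do not assert uniqueness. It remains open whether the logarithm in Lemma 3.8 can be removed for all Lipschitz domains, which would extend the consistency threshold to them.
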